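\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Efficient Estimation of Sensitivity Indices\\ for Discontinuous Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate $\E\psi(\E(Z|X))$, and hence Sobol indices of any order $d$, from one i.i.d.\ sample when the regression function is discontinuous. Throughout, $Z$ is bounded, $\psi$ is $C^\infty$, and $X$ has an unknown density bounded away from zero and infinity on $[0,1]^d$.

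First, let the regression function be $s$-H\"older on each of several unknown regimes, which are uniformly thick and separated by jumps of size bounded below. The interfaces may be fractal, of codimension $\alpha\le1$. The junctions at which the regime values are nearly affinely dependent have codimension $\beta\ge2\alpha$. We construct an asymptotically efficient estimator when $\min(2s,s+\alpha,\beta)>d/2$. Under the reverse strict inequality, if $\psi$ is not affine and the constants of the class are large enough, no estimator is uniformly $\sqrt n$-consistent. In particular, efficiency is possible in every dimension on classes where the regression function can only be learned at an arbitrarily slow polynomial rate.

Second, we give a single extrapolated kernel estimator that is efficient, pointwise in the model, for every globally subanalytic code with a bounded globally subanalytic input density. This result needs no condition on jumps, thickness or junctions.
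\end{abstract}

\section{Introduction}

Global sensitivity analysis measures how much of the variability of a computer code is due to each group of its uncertain inputs, most often through the indices of \citet{sobol}. Runs are costly, so one would like to obtain these indices from a single i.i.d.\ sample, with the smallest possible error. \citet{dvg} posed this as a problem of semiparametric efficiency for $T=\E\psi(m(X))$, where $m$ is a conditional moment of the output given the input $X$. They solved it for a scalar $X$ and a regular joint density, using a Taylor expansion around a preliminary estimator in the manner of \citet{laurent}.

Later work deals with groups $X$ of $d$ inputs. For a regular $m$, nearest neighbours reach the rate $\sqrt n$ when $d\le3$ \citep{devroye}. High-order kernels reach it for H\"older smoothness $s>d/2$ \citep{dv23}. Higher-order influence functions are efficient for $s>d/4$ \citep{liu}, and this threshold cannot be lowered \citep{bm,robins}. Cross-fitted one-step estimators are efficient when $m$ can be learned at rate $o(n^{-1/4})$ \citep{dh}. They cannot be improved if only the accuracy of the learner is known \citep{bkw}.

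Many codes, however, switch between regimes: a well is shut in, a phase appears, a structure fails. A function that jumps across a hypersurface has less than half a derivative in $L^2$, so the smoothness conditions above fail as soon as $d\ge2$. A very smooth interface can be learned accurately enough for the one-step method \citep{kt,imaizumi}. If the interface is only Lipschitz, no estimator of $m$ converges uniformly faster than $n^{-1/(2d)}$, and one might expect efficiency to be lost.

We show that it need not be lost, and we find the threshold. Suppose that $m$ is $s$-H\"older on each of several uniformly thick regimes, with jumps bounded below. Let the interfaces have codimension $\alpha\le1$ and the degenerate junctions, defined in Section~\ref{model}, codimension $\beta\ge2\alpha$. For bounded outputs, smooth $\psi$, and an input density bounded above and below, efficient estimation is possible if
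\begin{equation}\label{gamma}
\gamma:=\min(2s,\ s+\alpha,\ \beta)>d/2
\end{equation}
(Theorem~\ref{upper}). If $\gamma<d/2$, $\psi$ is not affine and the constants of the class are large, the rate $\sqrt n$ is unattainable (Theorem~\ref{lower}). The term $2s$ is the classical one. The term $s+\alpha$ shows that smoothness inside the regimes can compensate for any roughness of the interface. The estimator does not decide on which side of an interface a point lies. It replaces $\psi$ by an affine function that is correct on both sides.

Theorem~\ref{tame} gives up uniformity in order to drop the geometric conditions. It covers every bounded globally subanalytic code, with an input density of the same kind that is bounded above and below. Kinks, cusps and arbitrary junctions are allowed, in any dimension, and no geometry is fitted.

Several ingredients come from earlier work. The area of a binary image with known grey levels is a linear functional, and so is easier to estimate than the image \citep{kt}. In dimension one, \citet{ms} separate jumps from the noise variance. Products of errors computed on independent subsamples underlie the estimators of \citet{nr}, and Taylor expansions with independent copies appear in \citet{nemirovski}. Our lower bound combines the blockwise testing of \citet{bm} with the moment matching of \citet{lns}. Extrapolation in the bandwidth, with known exponents, is used by \citet{swh}. The derivation of expansions from resolution of singularities goes back to \citet{atiyah} and is used in statistics by \citet{watanabe}. To our knowledge, the threshold \eqref{gamma} and Theorem~\ref{tame} are new.

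Section~\ref{sa} recalls the functional and its efficiency bound. Section~\ref{model} gives the assumptions, the estimators and the theorems, and Section~\ref{appli} applies them to Sobol indices. The proofs are in the appendix.

\section{Global sensitivity analysis}\label{sa}

Let $Y=\Phi(\boldsymbol\tau)$ be the output of a code with random inputs $\boldsymbol\tau\in[0,1]^l$. Let $X\in\Omega=[0,1]^d$ collect the inputs with indices in a set $u$. The closed Sobol index of this group is
\[
\Sigma_u=\frac{\E(\E(Y|X)^2)-(\E Y)^2}{\V(Y)}.
\]
More generally, let $Z=\varphi(Y)$ take values in $[-1,1]^q$ and put $m(x)=\E(Z|X=x)$. Let $\psi$ be a $C^\infty$ function on $\R^q$, which we may assume compactly supported. From $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$, with law $P$, we estimate
\[
T=T(P)=\E\,\psi(m(X)).
\]
Write $P_n$ for the empirical measure, $\|\cdot\|_2$ for the root mean square of a random variable, and
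\[
H(x,z)=\psi(m(x))+\nabla\psi(m(x))\cdot(z-m(x)),\qquad C(P)=\V\,H(X,Z).
\]
The efficient influence function of $T$ in the nonparametric model is $H-T$ \citep{dvg,klein}. We call an estimator $T_n$ \emph{efficient} at $P$ if
\begin{equation}\label{eff}
\|T_n-P_nH\|_2=o(n^{-1/2}).
\end{equation}
Such an estimator is regular \citep[Lemma 25.23]{vdv}, and it satisfies $\sqrt n(T_n-T)\to\mathcal N(0,C(P))$ and $n\E(T_n-T)^2\to C(P)$.

The idea of the paper is simplest for $q=1$ and $\psi(z)=z^2$. For any bounded functions $v_1,v_2$ of $X$,
\begin{equation}\label{product}
T-\E\big[(v_1+v_2)Z-v_1v_2\big]=\E\big[(m-v_1)(m-v_2)\big].
\end{equation}
Usually $v_1$ and $v_2$ both aim at $m$, and then both are wrong near an interface. We let them aim at the two \emph{different} branches of $m$. At each point one factor is then small, although we do not know which.

\section{Model frame and method}\label{model}

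Distances in $\Omega$ are taken in the maximum norm, $B(x,r)$ is the open ball of $\Omega$, and cubes are parallel to the axes. Distances in $\R^q$ are Euclidean. Points $v_1,\dots,v_K\in\R^q$, with $K\ge2$, are called \emph{$c$-independent} if each is at distance at least $c$ from the affine hull of the others. This property passes to subfamilies.

Fix $s>0$, $0<\alpha\le1$, $\beta\ge2\alpha$ and $L\ge1$. The class $\cP=\cP(s,\alpha,\beta,L)$ consists of the laws satisfying the following assumptions.
\begin{itemize}
\item[A1.] $X$ has a density $p$ with $1/L\le p\le L$ on $\Omega$.
\item[A2.] There is a finite Borel partition of $\Omega$ into \emph{regimes} $G_k$, with $m=m_k$ on $G_k$, where the coordinates of each $m_k$ have $s$-H\"older norm at most $L$ on $\Omega$. If $x,x'$ lie in different regimes and $|x-x'|\le1/L$, then $|m(x)-m(x')|\ge1/L$.
\item[A3.] For all $k$, $x\in G_k$ and $0<r\le1$, the set $G_k\cap B(x,r)$ contains an open cube of side $r/L$.
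\item[A4.] For $0<r\le1$, we have $\vol\,\cI(r)\le Lr^\alpha$ and $\vol\,\cD(r)\le Lr^\beta$. Here $\cI(r)$ is the set of $x$ such that $B(x,r)$ meets at least two regimes. The set $\cD(r)$ consists of the $x$ such that $B(x,r)$ meets at least three regimes and the values $m_k(x)$ of the regimes it meets are not $1/L$-independent.
\end{itemize}
The H\"older norm involves derivatives up to order $\lceil s\rceil-1$. The class increases with $L$. The density $p$ need not be continuous, and the number, shape and position of the regimes are unknown.

Assumption A3 is the corkscrew condition of \citet{jk}. It allows polyhedra and snowflakes, and it excludes cusps and thin films. We call $\cD(r)$ the neighbourhood of the \emph{degenerate junctions}. It is empty when there are only two regimes. When $q=1$, every junction of three regimes is degenerate. Ordinary interfaces and their transversal intersections correspond to $\alpha=1$ and $\beta=2$.

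\subsection{Interpolation between regimes}

For $v=(v_1,\dots,v_K)\in(\R^q)^K$ we define a function $S_K(z;v)$ that is affine in $z$, and smooth and compactly supported in $v$. For $K=1$ it is the tangent
\[
S_1(z;v)=\psi(v)+\nabla\psi(v)\cdot(z-v).
\]
For $K\ge2$ we require
\begin{equation}\label{interp}
S_K(v_i;v)=\psi(v_i),\qquad i=1,\dots,K,
\end{equation}
whenever the $v_i$ lie in $[-2L,2L]^q$ and are $1/(2L)$-independent. Such tuples form a compact subset of the open set of affinely independent tuples. It therefore suffices to multiply the affine interpolant of least slope by a smooth cutoff in $v$. For $K>q+1$ we set $S_K=0$.

Fix $0<\eps\le\min(s,\alpha)/(8d)$ and put
\[
h=1/\lceil n^{(1-3\eps)/d}\rceil,\qquad r_n=10L^2h,\qquad \nu=\lceil n^{2\eps}\rceil,\qquad R=\lceil1/\eps\rceil .
\]
Divide $\Omega$ into closed \emph{cells} $Q$ of side $h$ and centre $c_Q$. The first $n_1=\lfloor n/\log n\rfloor$ observations form an auxiliary sample. In each cell, split the first $(R+2)\nu$ auxiliary observations into groups of size $\nu$, numbered $-1,0,\dots,R$. If some cell has too few observations, the estimator is set to zero.

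\emph{Selection.} Let $\bar Z_Q$ be the average of $Z$ over group $-1$ of $Q$. Call $Q$ \emph{certified} if the set $\{\bar Z_{Q'}:Q'\subset B(c_Q,4Lh)\}$ has diameter at most $1/(2L)$. Given $x$, choose greedily, in a fixed order, a maximal family $Q_1,\dots,Q_K$ of certified cells contained in $B(x,r_n)$ whose averages are more than $1/(2L)$ apart.

\begin{lemma}\label{select}
For $n$ large, uniformly over $\cP$, the following holds with probability at least $1-2n^{-2}$. For every $x$, each selected cell lies in a single regime, these $K$ regimes are distinct, and one of them contains $x$.
\end{lemma}

\emph{Extrapolation.} For $0\le j\le R$, let $\hat m_{Q,j}$ be the least squares polynomial of degree $\lceil s\rceil-1$ fitted to group $j$ of $Q$. We use the basis of monomials in $(x-c_Q)/h$, whose Gram matrix under the uniform law on $Q$ is a fixed matrix $\Gamma$. The fit is set to zero unless the empirical Gram matrix is at least $\Gamma/(2L^2)$. Put
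\[
V_j=V_j(x)=\big(\hat m_{Q_1,j}(x),\dots,\hat m_{Q_K,j}(x)\big).
\]

\emph{Averaging.} With $D_v^j$ the $j$th differential in $v$, define
\begin{align}
\widehat H(x,z)&=\sum_{j=0}^R\frac1{j!}D_v^jS_K(z;V_0)[V_1-V_0,\dots,V_j-V_0],\label{Hhat}\\
\widehat T_n&=\frac1{n-n_1}\sum_{i>n_1}\widehat H(X_i,Z_i),\notag
\end{align}
where $\widehat H=0$ if $K=0$. The terms $j\ge1$ in \eqref{Hhat} remove the bias caused by the noise in $V_0$. For fixed parameters, $\widehat T_n$ is computed in $O(n)$ operations.

\subsection{Main theorem}

Recall that $\gamma=\min(2s,s+\alpha,\beta)$.

\begin{theorem}\label{upper}
Uniformly over $P\in\cP(s,\alpha,\beta,L)$,
\[
\|\widehat T_n-P_nH\|_2\le Cn^{-(1-3\eps)\gamma/d}+o(n^{-1/2}).
\]
In particular, if $\gamma>d/2$ and $\eps$ is small enough, then $\widehat T_n$ is efficient uniformly over $\cP$.
\end{theorem}

The threshold cannot be improved. Let $\mathcal R_n(L)=\inf_{T_n}\sup_{P\in\cP(s,\alpha,\beta,L)}\|T_n-T(P)\|_2$, the infimum being over all estimators.

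\begin{theorem}\label{lower}
Assume that $\psi$ is not affine on $[-1,1]^q$ and that $\gamma<d/2$.
\begin{itemize}
\item[(i)] There are $L$ and $c>0$ such that $\mathcal R_n(L)\ge n^{-1/2+c}$ for $n$ large.
\item[(ii)] If $s\ge\alpha$, then for every $\eps>0$ there is $L$ such that $\mathcal R_n(L)\ge n^{-\gamma/d-\eps}$ for $n$ large.
\end{itemize}
Both statements remain true if $X$ is known to be uniform.
\end{theorem}

So when $s\ge\alpha$ and $\gamma<d/2$, the supremum of the exponents attainable for all $L$ is exactly $\gamma/d$. The regression function is much harder to estimate than the functional.

\begin{proposition}\label{learn}
If $\alpha<d$, then for every $\eps>0$ there is $L$ such that, for $n$ large, every estimator $\hat m$ satisfies $\sup_{\cP}\E\int|\hat m-m|^2\ge n^{-\alpha/d-\eps}$.
\end{proposition}

By \eqref{product}, the worst-case bias of a sample-split one-step estimator of $\E\,m(X)^2$ is at least of this order, whatever the learner. Its exponent is arbitrarily close to zero for small $\alpha$. Theorem~\ref{upper} still gives efficiency if $s\ge d/2$ and there are no degenerate junctions.

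\begin{remark}
Assumption A3 alone implies the first bound of A4, for some $\alpha>0$ and a larger constant. Indeed, divide any cube into $b^d$ equal parts, with $b>8L$. By A3 at its centre, some part lies in one regime together with all its neighbours. Removing that part and iterating gives $\vol\,\cI(b^{-j})\le(1-b^{-d})^j$. Hence, for two regimes and $s\ge d/2$, assumptions A1--A3 suffice for efficient estimation.
\end{remark}

\begin{remark}
Restricting the model to $\cP$ does not in general lower the bound $C(P)$. Suppose that $P$ satisfies A1--A4 with a constant smaller than $L$, and that the conditional covariance $\Sigma(x)$ of $Z$ is uniformly positive definite. Take $w$ bounded and centred, and $v$ smooth. Multiplying $P$ by $(1+tw(x))(1+tv(x)\cdot\Sigma(x)^{-1}(z-m(x)))$ changes $m$ into $m+tv$, and stays in $\cP$ for small $t$. The closure of the resulting scores contains $H-T$.
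\end{remark}

\subsection{Subanalytic codes}

A function is \emph{globally subanalytic} if its graph can be defined from polynomials and analytic functions restricted to compact cubes, using finitely many inequalities, Boolean operations and projections \citep{vdd}. The class is stable under composition, arithmetic operations, roots, branching on inequalities, minimization and implicit definition. It contains regression trees, ReLU networks, and finite numerical schemes built from these operations.

For $x\in\Omega$ and $0<h<1$, let $U(x,h)=(1-h)x+[0,h]^d$, which is a subset of $\Omega$. Define the plug-in estimator
\[
\widehat F(h)=\int_\Omega\hat p_h\,\psi(\hat g_h/\hat p_h)\,dx,\qquad
(\hat p_h,\hat g_h)(x)=\frac1{nh^d}\sum_{i=1}^n(1,Z_i)\mathbf 1\{X_i\in U(x,h)\},
\]
where the integrand is zero if $\hat p_h=0$. Let $A_n=\lceil(\log n)^{1/4}\rceil$ and define weights $w_j$ by the polynomial identity
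\begin{equation}\label{weights}
\sum_{j}w_j\xi^j=\prod_{a,b=1}^{A_n}\Big(\frac{\xi-2^{-a/b}}{1-2^{-a/b}}\Big)^{A_n}.
\end{equation}
For a fixed smooth probability density $\chi$ supported in $(1/2,1)$, put
\[
\widetilde T_n=\sum_jw_j\int\chi(v)\,\widehat F\big(v2^{-j}n^{-1/(4d)}\big)\,dv .
\]
This estimator uses no information about the code or the input law.

\begin{theorem}\label{tame}
Assume that $\boldsymbol\tau$ has a bounded globally subanalytic density on $[0,1]^l$, that $Z\in[-1,1]^q$ is a globally subanalytic function of $\boldsymbol\tau$, and that the density of $X$ is bounded away from zero on $\Omega$. Then $\widetilde T_n$ is efficient at $P$, whatever $d$ and $l$.
\end{theorem}

The reason is that the smoothing bias, although large, has a complete expansion in rational powers of $h$ and integer powers of $\log h$. The weights \eqref{weights} eventually cancel each term. The convergence cannot be uniform over these codes, because the second construction in the proof of Theorem~\ref{lower} uses only semialgebraic ones.

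\section{Application to the estimation of sensitivity indices}\label{appli}

Suppose that $|Y|\le1$ and $\V(Y)>0$. Take $Z=(Y,Y^2,\dots,Y^q)$, and $\psi(z)=z_1^2$ on $[-1,1]^q$. In the definition of $\Sigma_u$, replace $\E(\E(Y|X)^2)$ by an efficient estimator and the moments of $Y$ by empirical moments. By the delta method, the result is asymptotically linear with the efficient influence function
\[
\frac{2(y-\mu)(f(x)-\mu)-(f(x)-\mu)^2-\Sigma_u(y-\mu)^2}{\V(Y)},
\]
where $\mu=\E Y$ and $f(x)=\E(Y|X=x)$.

Assumptions A1--A4 describe codes whose regime is determined by the inputs in $X$. For $\alpha=1$, Theorems~\ref{upper} and~\ref{lower} give the following picture, the last column being for large $L$.

\begin{center}
\begin{tabular}{lll}
\hline
Degenerate junctions & Uniformly efficient if & No uniform $\sqrt n$ rate if\\
\hline
None & $s>\max(d/4,\,d/2-1)$ & $s<\max(d/4,\,d/2-1)$\\
Codimension $\beta=2$ & $d\le3$ and $s>d/4$ & $d\ge5$ or $s<d/4$\\
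\hline
\end{tabular}
\end{center}

In the first row, jumps leave the threshold $d/4$ unchanged up to $d=4$. In higher dimension they raise it by a finite amount. In the second row, no smoothness is enough once $d\ge5$.

The higher moments of $Y$ enter neither the index nor its efficiency bound, but they can move a model from the second row to the first. Three regimes always have collinear means. Their pairs of first and second moments, when these satisfy A2, need not be collinear.

Finally, consider a bounded globally subanalytic code whose input density is globally subanalytic and bounded away from zero and infinity. Theorem~\ref{tame} then applies to every group $u$. One sample gives jointly efficient estimators of all closed indices and of their linear combinations, including total indices and Shapley effects. The inputs may be dependent and their law unknown.

\section{Discussion and conclusions}

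A sensitivity index can be estimated efficiently when the regression function is very poorly learned. It is enough that the values the data cannot tell apart lie where $\psi$ agrees with an affine function. Under A1--A4 this principle gives the threshold $\gamma=d/2$.

Several questions remain. We have not settled the case $\gamma=d/2$, nor the exact exponent for a fixed $L$, which may depend on $L$. The estimator $\widehat T_n$ uses the parameters of the class, and its analysis needs jumps bounded below. The constants in Theorem~\ref{upper} grow quickly with $d$, and the weights in Theorem~\ref{tame} are large. Both results are asymptotic, and we make no claim about small samples.

\appendix
\section{Proofs of theorems}

Throughout, $n$ is large and $c,C$ denote positive constants independent of $n$. In the first two subsections they are also independent of $P\in\cP$.

\subsection{Proof of Lemma \ref{select}}

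Extend the auxiliary sample to an infinite i.i.d.\ sequence, independent of the main sample, and take the groups from this sequence. The groups are then independent, and those of $Q$ are i.i.d.\ samples from the law of $(X,Z)$ given $X\in Q$. A cell receives on average at least $cn^{3\eps}/\log n$ auxiliary observations, far more than $(R+2)\nu$. By Chernoff's inequality, the extension changes the groups with probability at most $n^{-2}$. We use the extended groups from now on.

By Hoeffding's inequality, the event
\[
\mathcal E=\big\{|\bar Z_Q-\E(Z|X\in Q)|\le1/(8L)\ \text{for all }Q\big\}
\]
has probability at least $1-n^{-2}$. Work on $\mathcal E$, and consider two cells at distance $O(h)$, each contained in a regime. By A2, their averages differ by at most $1/(4L)+o(1)$ if the regimes agree, and by at least $3/(4L)-o(1)$ otherwise. So the threshold $1/(2L)$ separates the two cases.

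Suppose that a cell $Q$ meets two regimes. Apply A3 with $r=3Lh$ at a point of each. An open cube of side $3h$ contains a cell, so $B(c_Q,4Lh)$ contains a cell of each regime, and $Q$ is not certified. Conversely, $Q$ is certified if $B(c_Q,4Lh)$ lies in one regime.

Now apply A3 at $x$ with $r=r_n$. It gives a cube of side $10Lh$ inside $B(x,r_n)$ and inside the regime of $x$. A cell containing the centre of this cube is certified. Finally, a maximal separated family contains exactly one cell from each regime that has a certified cell in $B(x,r_n)$. \qed

\subsection{Proof of Theorem \ref{upper}}

The choice of $\eps$ gives $h^{\min(s,\alpha)}\le n^{-4\eps}$.

\emph{Local fits.} Let $Q\subset B(x,r_n)$. When the Gram condition holds, $\hat m_{Q,j}(x)=\sum_i\omega_iZ_i$ for weights that depend only on the design, satisfy $|\omega_i|\le C/\nu$, and reproduce polynomials. In particular the $V_j$ and $\widehat H$ are always bounded by $C$. Events of probability $O(n^{-2})$ therefore contribute $O(1/n)$ to the norm in the theorem. We condition on the groups numbered $-1$ and assume $\mathcal E$.

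By A1, the expected Gram matrix is at least $\Gamma/L^2$, so the Gram condition fails with probability at most $Ce^{-c\nu}$. If $Q\subset G_k$, Taylor's formula gives $\sum_i\omega_im(X_i)=m_k(x)+O(h^s)$. Applying Hoeffding's inequality given the design, we obtain for each fixed $t\ge1$
\begin{equation}\label{fit}
|\E\,\hat m_{Q,j}(x)-m_k(x)|\le Ch^s,\qquad
\E|\hat m_{Q,j}(x)-m_k(x)|^t\le C_tn^{-\eps t}.
\end{equation}

Put $W(x)=\widehat H(x,m(x))-\psi(m(x))$. Since $\widehat H$ is affine in $z$,
\begin{equation}\label{condmean}
\int\widehat H\,dP-T=\int_\Omega Wp .
\end{equation}

\emph{Mean of $W$.} The vectors $V_0,\dots,V_R$ are independent, with a common mean $\bar v=\bar v(x)$. Given $V_0$, the expectation of \eqref{Hhat} is the Taylor polynomial of $S_K(z;\cdot)$ at $V_0$, evaluated at $\bar v$. By \eqref{fit}, the expected remainder is $O(n^{-\eps(R+1)})$. Thus
\[
\E W(x)=S_K(m(x);\bar v)-\psi(m(x))+O(1/n).
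\]
By Lemma~\ref{select} and \eqref{fit}, some component $\bar v_i$ is within $Ch^s$ of $m(x)$.

If $K=1$, the error of the tangent is $O(h^{2s})$. This is always the case outside $\cI(r_n)$.

Suppose that $K\ge2$ and $x\notin\cD(r_n)$. The $\bar v_i$ are within $o(1)$ of the values $m_k(x)$ of $K$ distinct regimes meeting $B(x,r_n)$. They are therefore $1/(2L)$-independent: this follows from A2 if $K=2$, and from the definition of $\cD$ if $K\ge3$. By \eqref{interp}, the Lipschitz function $S_K(\cdot\,;\bar v)-\psi$ vanishes at every $\bar v_i$, so it is $O(h^s)$ at $m(x)$.

On $\cD(r_n)$ we only use that $W$ is bounded. Assumption A4 now gives
\begin{equation}\label{bias}
\Big|\E\int Wp\Big|\le C\big(h^{2s}+h^{s+\alpha}+h^\beta+n^{-1}\big).
\end{equation}

\emph{Fluctuations.} Let $x\notin\cI(r_n)$, so that $K=1$. We have $|S_1(m;v)-\psi(m)|\le C|v-m|^2$ and $|D_vS_1(m;v)|\le C|v-m|$. Each term of \eqref{Hhat} with $j\ge2$ contains at least two differences. Hence
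\[
|W(x)|\le C\sum_j|V_j-m(x)|^2,\qquad
|\widehat H(x,z)-H(x,z)|\le C\sum_j|V_j-m(x)|
\]
for $z\in[-1,1]^q$. Since $\vol\,\cI(r_n)\le Cn^{-4\eps}$, \eqref{fit} yields
\begin{equation}\label{second}
\E\int W^2\le Cn^{-4\eps},\qquad \E\int(\widehat H-H)^2dP\le Cn^{-2\eps}.
\end{equation}
If $|x-x'|>2r_n$, then $W(x)$ and $W(x')$ use different cells and are independent. Consequently
\begin{equation}\label{var}
\V\int Wp\le Ch^d\,\E\int W^2\le Cn^{-1-\eps}.
\end{equation}

\emph{Conclusion.} Let $P_n'$ be the empirical measure of the main sample. By \eqref{condmean},
\[
\widehat T_n-P_nH=\int Wp+(P_n'-P)(\widehat H-H)+(P_n'-P_n)H .
\]
The first term is controlled by \eqref{bias} and \eqref{var}. The second has mean square $O(n^{-1-2\eps})$ by \eqref{second}. The third has unconditional mean square $C(P)\,n_1/(n(n-n_1))=o(1/n)$. \qed

\subsection{Proofs of Theorem \ref{lower} and Proposition \ref{learn}}

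The cube $[-1,1]^q$ contains a segment along which the second derivative of $\psi$ does not vanish. We let $Z$ take the endpoints of this segment as its values. At the price of enlarging $L$, we may thus assume that $q=1$, $Z=\pm1$ and $\psi''\ne0$ on $[-1,1]$. We take $X$ uniform and $|m|\le3/4$. Given design points $x_i$, the labels $z_i$ have likelihood proportional to $\prod_i(1+z_im(x_i))$.

\begin{lemma}\label{test}
Let $\Omega$ contain $M$ cubes of side $h$ with disjoint interiors, called blocks. Consider two priors under which $m$ equals the same fixed function outside the blocks, and its restrictions to the blocks are i.i.d.\ up to translation. Let $J$ be fixed, and suppose that in each block:
\begin{itemize}
\item[(a)] the two prior means of $\int\psi(m)$ differ by at least $c\eta h^d$;
\item[(b)] at any set of at most $J$ points, the two marginal likelihoods differ by at most $C\eta$, and they coincide if the points are pairwise more than $\rho$ apart.
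\end{itemize}
Suppose also that
\begin{equation}\label{conds}
M\eta^2\to\infty,\qquad M\eta^2n^2h^d\rho^d\to0,\qquad n(nh^d)^J\to0 .
\end{equation}
Then every estimator has $\|T_n-T\|_2\ge cM\eta h^d$ for some $m$ in the support of the priors.
\end{lemma}

\begin{proof}
Given the design, the labels in different blocks are independent. In a block with at most $J$ points, each label configuration has probability at least $c$. The squared Hellinger distance in that block is thus at most $C\eta^2$, and it vanishes unless two of the points are within $\rho$.

The expected number of blocks with such a pair is at most $Mn^2h^d(2\rho)^d$. The expected number with more than $J$ points is at most $M(nh^d)^{J+1}\le n(nh^d)^J$. Squared Hellinger distance is subadditive over products, so the total variation distance between the two marginal laws of the sample tends to zero.

Under either prior, $T$ has standard deviation at most $C\sqrt Mh^d=o(M\eta h^d)$. Its two means differ by at least $cM\eta h^d$. An estimator with risk $o(M\eta h^d)$ along a subsequence would therefore test the two priors consistently, which is impossible.
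\end{proof}

\emph{Trees of cubes.} Fix $J$ and a large odd integer $b$. Divide a cube into $b^d$ closed children, indexed by $\{1,\dots,b\}^d$. A child is \emph{isolated} if all its indices are even. Its distance to the other isolated children, and to the boundary of its parent, is at least its side.

An $N$-tree is built as follows. The root is \emph{active}. In an active cube, we declare $N$ isolated children active and $J+1$ other isolated children a \emph{reserved family}. We repeat this down to a given depth, and call the last active cubes \emph{leaves}. Write $N=b^{d-\kappa}$. For $b$ large enough, $N$ can be chosen so that $\kappa$ lies in any given open subinterval of $(0,d)$.

We colour $\Omega$ with colours $0$, $1$ and possibly $2$. Start with an \emph{outer} $N$-tree of depth $k$ rooted at $\Omega$. Its leaves are the blocks, so that
\[
h=b^{-k},\qquad M=h^{\kappa-d}.
\]
Each reserved family of the outer tree has one fixed cube of every nonzero colour in use.

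A block is left blank, or is filled with one colour, or carries an \emph{inner} tree of positive depth. The root of an inner tree has side $h/b$ and is at distance at least $h/b$ from the boundary of the block. An inner tree uses a single nonzero colour. This colour is given to at least one cube of each reserved family, and to an arbitrary set of leaves. All remaining points have colour $0$, and the regimes are the colour classes.

\begin{lemma}\label{geom}
Suppose that, for some $\alpha'>\alpha$ and every $j$, there are at most $b^{j(d-\alpha')}$ active cubes of side $b^{-j}$. If colour $2$ is in use, suppose also that $\kappa\ge\beta$. Then A3 and A4 hold with a constant independent of the depths and of the colouring.
\end{lemma}

\begin{proof}
Each point $x$ lies in a chain of nested closed cubes that starts at $\Omega$, has side ratios $b$, and ends with a cube whose interior has the colour of $x$. All cubes but the last are active. For a point in a block but outside its inner root, the last cube is taken in a slab between that root and a face of the block.

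Every cube of the chain contains an open cube of the colour of $x$ that is smaller by a factor at most $b^2$. For colour $0$, use a non-isolated child or a slab. For a nonzero colour, use a reserved cube. Given $r$, the largest cube of the chain with side less than $r$ thus provides a suitable cube of side at least $r/b^3$. If there is none, the last cube provides one of side $r/2$. This proves A3.

A ball that meets two regimes meets the boundary of a cube of nonzero colour. Such cubes of side $b^{-j}\ge r$ contribute to $\vol\,\cI(r)$ at most
\[
Cb^{j(d-\alpha')}b^{-j(d-1)}r=Cb^{-j(\alpha'-\alpha)}(b^jr)^{1-\alpha}r^\alpha\le Cb^{-j(\alpha'-\alpha)}r^\alpha,
\]
which is summable in $j$. The smaller ones lie in active cubes of side in $[r,br)$, and contribute at most $Cr^{\alpha'}$.

If $B(x,r)$ meets three regimes, it meets cubes of colours $1$ and $2$. A block uses only one of these colours. The two cubes therefore lie in distinct isolated children of an active cube of the outer tree, whose side must be less than $2br$. So $x$ is within $r$ of an outer active cube of side comparable to $r$, and $\vol\,\cD(r)\le Cr^\kappa$.
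\end{proof}

\emph{Hiding the reserved cubes.} For $\theta\in[1/2,1]$, give $\xi\in\{0,1\}^{J+1}$ the probability
\begin{equation}\label{bits}
\theta^{|\xi|}(1-\theta)^{J+1-|\xi|}-(-1)^{|\xi|}(1-\theta)^{J+1},\qquad |\xi|=\textstyle\sum_i\xi_i .
\end{equation}
These numbers are nonnegative, and the one at $\xi=0$ vanishes. The second term cancels when any coordinate is summed out. So any $J$ coordinates are independent Bernoulli$(\theta)$ variables.

We colour the reserved families of the inner trees independently according to \eqref{bits}. The marginal likelihood at $J$ or fewer points will then be a polynomial in $\theta$ of degree at most $J$. By Lagrange interpolation, there are signed measures $\mu_0,\mu_1$ on $J+1$ fixed points of $[1/2,1]$ such that
\[
\int f\,d\mu_0=f(0),\qquad\int f\,d\mu_1=f'(0)
\]
for all such polynomials $f$.

In each construction below, $\Lambda$ is a finite linear combination of laws for one block, with coefficients that sum to zero and do not depend on $n$. Grouping positive and negative coefficients gives $\Lambda=C(\pi_+-\pi_-)$ for two priors $\pi_\pm$. So conditions (a) and (b) may be checked by integrating against $\Lambda$.

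Fix a small $\eps'>0$ and an integer $J>1/\eps'$. Once $b$ is fixed, choose $k$ so that $h\asymp n^{-(1+\eps')/d}$. Then $nh^d\to0$ and the last condition in \eqref{conds} holds.

The root of an inner tree is the central child of the block, and the whole tree is translated by $hU$. Here $U$ is independent of the colours and has a fixed smooth density supported in $[-1/4,1/4]^d$. Let $A$ be the translated union of the leaves, $\rho$ their side, and $\eta=\vol(A)/h^d$. The function $u(x)=\Prob(x\in A)$ is a convolution with the density of $hU$. It is smooth, supported inside the block, and satisfies
\begin{equation}\label{bump}
\int u=\eta h^d,\qquad\|D^ju\|_\infty\le C_j\eta h^{-j}\quad(j\ge0).
\end{equation}
Put $\delta=1/4$. Unless otherwise stated, $m$ is $\delta$ times the colour.

\medskip
\emph{First construction: $s\ge\alpha$ and $s+\alpha<d/2$.} Use colours $0$ and $1$, and the same $N$ in both trees, with $\kappa>\alpha$ close to $\alpha$. Take the smallest inner depth for which $\eta\le h^s$. Then $\eta\asymp h^s$ and $\rho\asymp h^{1+s/\kappa}$. Define three laws for a block:
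\begin{itemize}
\item under $\Pi_1^\theta$, the reserved families follow \eqref{bits}, and each leaf is coloured independently with probability $\theta$;
\item under $\Pi_2^\theta$, the reserved families follow \eqref{bits}, and no leaf is coloured;
\item under $\Pi_3^\theta$, the block is blank and $m=\theta\delta u$ on it.
\end{itemize}
Let $m_0$ be the sum of the functions $\theta\delta u$ over the blocks of the third kind, and let $m_1=m_0+\delta$. By \eqref{bump}, $m_0$ has bounded $s$-H\"older norm and tends to zero uniformly, so A2 holds. Lemma~\ref{geom} applies with $\alpha'=\kappa$. All these laws are thus in $\cP$ for some fixed $L$.

Set $\Lambda=\int(\Pi_1^\theta-\Pi_2^\theta-\Pi_3^\theta)\,\mu_1(d\theta)$. Given $U$, the marginal likelihood at $J$ or fewer points under $\Pi_1^\theta$ is
\[
\prod_E\Big[1+\theta\Big(\prod_{i:\,x_i\in E}(1+\delta z_i)-1\Big)\Big],
\]
where $E$ runs over the reserved cubes and the leaves. Under $\Pi_2^\theta$ it runs over the reserved cubes only. The measure $\mu_1$ extracts the coefficient of $\theta$, so the reserved cubes cancel. The integral of the likelihood against $\Lambda$ is therefore
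\[
\E_U\sum_{\text{leaves }E}\Big(\prod_{i:\,x_i\in E}(1+\delta z_i)-1\Big)-\delta\sum_iz_iu(x_i).
\]
This is $O(\eta)$ by \eqref{bump}. It vanishes when no two points can share a leaf. This proves (b).

In the same way, Taylor's formula and \eqref{bump} show that the integral of $\int\psi(m)$ against $\Lambda$ is
\[
\eta h^d\big[\psi(\delta)-\psi(0)-\delta\psi'(0)\big]+O(\eta^2h^d).
\]
The bracket is nonzero, which proves (a).

For $\kappa$ close to $\alpha$ we have $2s+\kappa<d$, so $M\eta^2\to\infty$. Since $s\ge\alpha$, we also have $\kappa+2s+sd/\kappa\ge d$. Hence
\[
M\eta^2n^2h^d\rho^d\asymp n^2h^{\kappa+2s+d+sd/\kappa}\le(nh^d)^2\to0 .
\]
Lemma~\ref{test} gives
\begin{equation}\label{lb1}
\mathcal R_n(L)\ge cn^{-(1+\eps')(s+\kappa)/d}.
\end{equation}

\medskip
\emph{Second construction: $\beta<d/2$.} Use three colours, and an outer tree with $\kappa>\beta$ close to $\beta$. The inner trees are $N'$-trees of depth $k-1$, where $N'=b^{d-\kappa'}$ and $\kappa'>0$ is small. Then $\rho=h^2$ and $\eta\asymp h^{\kappa'}$. Active cubes of side $b^{-j}$ exist only for $j\le2k$, and their number is at most
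\[
b^{jd-\kappa\min(j,k)}\le b^{j(d-\kappa/2)}.
\]
As $\kappa/2>\alpha$, Lemma~\ref{geom} applies. Assumption A2 holds with constant functions $m_k$.

Define two laws for a block, the reserved families following \eqref{bits} in both:
\begin{itemize}
\item under $\Pi_1^\theta$, the inner colour is $2$, and each leaf is coloured independently with probability $1/2$;
\item under $\Pi_2^\theta$, the inner colour is $1$, and all leaves are coloured.
\end{itemize}
Set $\Lambda=\int(\Pi_1^\theta-\Pi_2^\theta)\,\mu_0(d\theta)$. Evaluation at $\theta=0$ erases the reserved cubes. A point that is alone in a leaf contributes the factor $1+\delta z_i$ under both laws. Some point falls in a leaf with probability $O(\eta)$, by \eqref{bump}. This proves (b).

The integral of $\int\psi(m)$ against $\Lambda$ is $\eta h^d[\frac12\psi(0)+\frac12\psi(2\delta)-\psi(\delta)]$, which proves (a). Finally, $M\eta^2\asymp h^{\kappa+2\kappa'-d}\to\infty$ and $M\eta^2n^2h^d\rho^d\le(nh^d)^2\to0$. Thus
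\begin{equation}\label{lb2}
\mathcal R_n(L)\ge cn^{-(1+\eps')(\kappa+\kappa')/d}.
\end{equation}
These laws are produced by the semialgebraic codes $Z=\mathrm{sign}(1+m(X)-2\tau_{d+1})$ with uniform inputs.

\medskip
\emph{End of the proof of Theorem \ref{lower}.} If $s\ge\alpha$, then $\gamma=\min(s+\alpha,\beta)$. One of \eqref{lb1} and \eqref{lb2} gives (ii), and hence (i).

If $s<\alpha$, then $\gamma=2s$, so $s<d/4$ and the classical construction with one regime applies. Tile $\Omega$ by blocks of side $h\asymp n^{-2/(4s+d)-\eps'}$. Compare $m=0$ with a sum of smooth bumps of height $h^s$, one per block, with independent symmetric signs. Lemma~\ref{test} applies with $M=h^{-d}$, $\rho=h$, $\eta=h^{2s}$ and $J$ large. It gives $\mathcal R_n(L)\ge ch^{2s}$, which proves (i) for $\eps'$ small. \qed

\medskip
\emph{Proof of Proposition \ref{learn}.} Take an outer tree with $\kappa>\alpha$ close to $\alpha$ and $h\asymp n^{-1/d}$. Give each block colour $0$ or $1$ by an independent fair coin. By Lemma~\ref{geom}, these laws lie in $\cP$ for some fixed $L$. A given block contains no observation with probability at least $c$, and its colour is then independent of the data. The Bayes risk is therefore at least $cMh^d\asymp n^{-\kappa/d}$. \qed

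\subsection{Proof of Theorem \ref{tame}}

Here ``subanalytic'' means globally subanalytic, and constants may depend on $P$. We use three known facts.
\begin{itemize}
\item[(F1)] The restrictions of a subanalytic function to lines parallel to the axes are piecewise monotone, with a uniformly bounded number of pieces \citep{vdd}.
\item[(F2)] If $f(x,t)$ is subanalytic and integrable in $t$ for every $x$, then $\int f(x,t)\,dt$ is \emph{constructible}. This means that it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions \citep{clr,cm11}.
\item[(F3)] Let finitely many subanalytic functions be given on an open cube. Up to a null set, the cube is a finite disjoint union of images, under analytic diffeomorphisms, of sets $O\times(0,1)^k$ with $O$ open and bounded. In the coordinates $(w,y)$ of such a set, each given function, and the Jacobian, is either zero or of the form $y^a\omega(w,y)$. Here $a\in\mathbb Z^k$, and $\omega$ is analytic and nonvanishing near $\overline O\times[0,1]^k$. This is the rectilinearization theorem of \citet[Theorem 1.5]{cm13} without parameters, followed by a power substitution that makes the exponents integers.
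\end{itemize}

\begin{lemma}\label{expand}
Let $f(x,h)$ be a vector of bounded constructible functions on $(0,1)^{d+1}$, let $\Psi$ be $C^\infty$, and put $F(h)=\int\Psi(f(x,h))\,dx$. For every $\sigma>0$, as $t\to0$,
\[
\int\chi(v)F(vt)\,dv=\sum_{\lambda,i}c_{\lambda,i}\,t^\lambda(\log t)^i+O(t^\sigma),
\]
where the sum is finite, the $\lambda$ are nonnegative rationals and the $i$ are nonnegative integers.
\end{lemma}

\begin{proof}
Apply (F3) to the coordinate $h$ and to the subanalytic functions that appear in $f$. In each chart, a coordinate of $f$ is a finite sum
\[
(y_1\cdots y_k)^{-N}\sum_ee_{e}(w,y)\prod_j(\log y_j)^{e_j},
\]
over multi-indices $e$, with coefficients analytic near $\overline O\times[0,1]^k$.

Let $y_j\to0$ with the other variables fixed. Since $f$ is bounded, the total coefficient of $y_j^a(\log y_j)^i$ vanishes if $a<0$, and also if $a=0$ and $i\ge1$. We may thus subtract from each coefficient its Taylor terms in $y_j$ of degree less than $N$, and that of degree $N$ if $e_j\ge1$, without changing the sum. This preserves divisibility by powers of the other variables, so we can do it for every $j$.

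It follows that, for some integer $I$, the coordinates of $f$ belong to the algebra $\mathcal A$ of smooth functions of
\[
w\qquad\text{and}\qquad \ell(y_j)=\big(y_j,\ y_j\log y_j,\ \dots,\ y_j(\log y_j)^I\big),\quad j=1,\dots,k .
\]
The elements of $\mathcal A$ are bounded. The algebra is stable under smooth composition and under the operators $y_j\partial_j$.

Consider $\mathcal M(\zeta)=\int_0^1h^\zeta F(h)\,dh$, which is holomorphic for $\Re\zeta>-1$. In a chart, $h=y^a\omega$ with $a\ge0$, because $h$ is bounded. The exponents of the Jacobian are nonnegative, because it is integrable. So $\mathcal M$ is a finite sum of integrals
\begin{equation}\label{chart}
\iint y^{\zeta a}A_\zeta(w,y)\,dy\,dw,\qquad A_\zeta\in\mathcal A .
\end{equation}
The smooth function representing $A_\zeta$ is entire in $\zeta$, and each of its derivatives grows at most polynomially on vertical strips. By a partition of unity, and by moving into $w$ the variables that stay away from zero, we may assume that $A_\zeta$ vanishes whenever some $y_j\ge1/2$.

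For an integer $r\ge1$, let $\mathcal L_j=\prod_{i=0}^{r-1}(y_j\partial_j-i)^{Ir+1}$. This operator annihilates every monomial of degree less than $r$ in $\ell(y_j)$. Apply Taylor's formula at the origin to the groups of variables $\ell(y_1),\dots,\ell(y_k)$ in turn. The only terms that survive $\mathcal L_1\cdots\mathcal L_k$ contain a monomial of degree $r$ in every group. Hence, on vertical strips,
\[
|\mathcal L_1\cdots\mathcal L_kA_\zeta|\le C(1+|\zeta|)^C(y_1\cdots y_k)^{r-1}.
\]
For $\Re\zeta\ge0$, integration by parts shows that \eqref{chart} equals
\[
\prod_{j=1}^k\prod_{i=0}^{r-1}(-\zeta a_j-1-i)^{-(Ir+1)}\iint y^{\zeta a}\,\mathcal L_1\cdots\mathcal L_kA_\zeta\,dy\,dw .
\]
The last integral is holomorphic when $a_j\Re\zeta>-r$ for all $j$. As $r$ is arbitrary, $\mathcal M$ is meromorphic on $\mathbb C$, with rational poles. It grows at most polynomially as $|\Im\zeta|\to\infty$ in vertical strips.

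The function $\check\chi(\zeta)=\int\chi(v)v^{-\zeta-1}dv$ is entire and rapidly decreasing on vertical strips. For $t<1$, Mellin inversion gives
\[
\int\chi(v)F(vt)\,dv=\frac1{2\pi\mathrm i}\int_{\Re\zeta=0}\check\chi(\zeta)\,\mathcal M(\zeta)\,t^{-\zeta-1}\,d\zeta .
\]
Move the contour to a vertical line without poles to the left of $-\sigma-1$. The residues give the stated sum.
\end{proof}

We now prove the theorem. Let $(p_h,g_h)=\E(\hat p_h,\hat g_h)$, $m_h=g_h/p_h$ and $F(h)=\int p_h\psi(m_h)$. The function $p_h$ is bounded above and below. For $h\le1/2$, define
\[
H_h(x',z)=h^{-d}\int_\Omega\mathbf 1\{x'\in U(x,h)\}\,S_1(z;m_h(x))\,dx .
\]
This function is uniformly bounded and has mean $F(h)$. Thus
\begin{equation}\label{three}
\widehat F(h)-P_nH=\big[\widehat F(h)-P_nH_h\big]+(P_n-P)(H_h-H)+\big[F(h)-T\big].
\end{equation}

\emph{First term.} With $\hat m_h=\hat g_h/\hat p_h$, it is the integral of $\hat p_h[\psi(\hat m_h)-S_1(\hat m_h;m_h)]$. Treating the cases $\hat p_h\ge p_h/2$ and $\hat p_h<p_h/2$ separately bounds this integrand by $C(|\hat p_h-p_h|^2+|\hat g_h-g_h|^2)$. The fourth moment bound for sums of independent variables gives, for $nh^d\ge1$,
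\begin{equation}\label{t1}
\|\widehat F(h)-P_nH_h\|_2\le C/(nh^d).
\end{equation}

\emph{Second term.} Extend all functions by zero. By (F1), the density of $\boldsymbol\tau$ and its product with $Z$ have uniformly bounded variation on lines parallel to the axes. Their marginals $p$ and $g=mp$ therefore satisfy
\[
\int\Delta(x,v)\,dx\le C|v|,\qquad\text{where }\Delta(x,v)=|p(x+v)-p(x)|+|g(x+v)-g(x)| .
\]
If $x'\in U(x,h)$, then $|m_h(x)-m(x')|\le Ch^{-d}\int_{|v|\le h}\Delta(x',v)\,dv$. For $x'\in[h,1-h]^d$, the kernel defining $H_h$ has mass $(1-h)^{-d}$. The remaining $x'$ have volume $O(h)$. Hence $\int|H_h-H|\,dP\le Ch$, and by boundedness
\begin{equation}\label{t2}
\|(P_n-P)(H_h-H)\|_2\le C\sqrt{h/n},\qquad|F(h)-T|\le Ch .
\end{equation}

\emph{Third term.} By (F2), $(p_h(x),g_h(x))$ is a bounded constructible function of $(x,h)$. On its range, the map $(a,v)\mapsto a\psi(v/a)$ agrees with a $C^\infty$ function. Apply Lemma~\ref{expand} with $\sigma=3d$. Since $F(h)\to T$, the terms with $\lambda=0$ reduce to the constant $T$.

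\emph{Conclusion.} The weights sum to one and vanish for $j>A_n^3$. Since $1-2^{-1/A_n}\ge1/(2A_n)$,
\[
\sum_j|w_j|\le(4A_n)^{A_n^3}=n^{o(1)}.
\]
All the bandwidths used by $\widetilde T_n$ are $n^{-1/(4d)+o(1)}$.

For $n$ large, each of the finitely many numbers $2^{-\lambda}$ with $\lambda>0$ is a root of \eqref{weights} of multiplicity at least $A_n$. Thus $\sum_jw_j2^{-j\lambda}j^i=0$ for all $i<A_n$, and every nonconstant term of the expansion cancels exactly. Averaging \eqref{three} with these weights, and using \eqref{t1} and \eqref{t2}, we obtain
\[
\|\widetilde T_n-P_nH\|_2\le n^{o(1)}\big(n^{-3/4}+n^{-1/2-1/(8d)}+n^{-3/4}\big)=o(n^{-1/2}).
\]
This is \eqref{eff}. \qed

\end{document}
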